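# Which augmentations keep InfoNCE from collapsing?

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear model trained with InfoNCE and additive augmentation noise is unstable at the origin in every direction in which the data vary. Does this rule out dimensional collapse? If not, for which noises does it? We study these questions for the exact loss on finite datasets. Among finite-variance noises drawn independently and identically for each pixel, the Gaussian is the only one that never causes a collapse. Every bounded noise, in every dimension at least two, admits datasets on which all local minima have rank one, even when the data covariance exceeds the noise covariance by any prescribed factor. For strong augmentation we find the threshold explicitly: a collapse occurs when the smallest eigenvalue of the data correlation matrix is below $\kappa/(\kappa+6)$, where $\kappa$ is the excess kurtosis of the noise, and does not occur when it is above.

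## 1 Introduction

Contrastive self-supervised learning (SSL) often produces representations that span only part of the available space. The simplest model of this *dimensional collapse* is a linear map trained with InfoNCE (Oord et al., 2018) on data augmented by additive noise.

The literature gives two opposite accounts of this model. Jing et al. (2022) argue that a direction collapses when the augmentation varies more along it than the data do. Ziyin et al. (2023) expand the loss at the origin and observe that the augmentation cancels from the quadratic term. They solve the quartic approximation for Gaussian data and noise, and conclude that InfoNCE does not collapse at any augmentation strength. Both accounts describe the noise by its covariance. This leaves open whether the Gaussian assumption is a convenience or the reason for the conclusion.

In this work, we treat the exact loss with arbitrary data and noise. Our thesis is that *the absence of collapse in InfoNCE is a property of Gaussian noise, and the Hessian at the origin cannot detect it*. We show that

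1. a pixelwise noise is free of collapse for all datasets and all numbers of pixels if and only if it is Gaussian;
2. bounded, discrete, Laplace and Student noises can reduce every local minimum to rank one, even when the augmentation is arbitrarily weak relative to the data covariance;
3. under strong augmentation, the onset of collapse and the rank are determined by the data covariance and the kurtosis of the noise.

## 2 Related Works

**SSL and Collapses.** Exactly solvable models of contrastive learning usually rely on Gaussian structure. Gui et al. (2023) study linear projection heads for Gaussian mixtures with Gaussian augmentation. Bansal et al. (2025) show that InfoNCE recovers the Fisher subspace of a Gaussian mixture. Torralba and Weiss (2026) replace the uniformity term by its Gaussian value and obtain low-rank solutions by water-filling under a norm constraint. Our model has no normalization or weight decay, and the water-filling rule in Section 4.1 comes from the noise alone. For variational autoencoders, Li (2026) likewise analyzes stability around partially collapsed states.

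**Metric Learning and Classical Statistics.** The convexity of softmax losses in the metric $W^\top W$ was used by Globerson and Roweis (2005). Our characterization is in the spirit of the Darmois–Skitovich and Kagan–Linnik–Rao theorems, which single out the Gaussian through independence or regression of linear forms (Kagan et al., 1973), although we do not invoke them. Lemma 1 adapts covering arguments of Stone (1977) and of Devroye and Krzyżak (1989).

The closest work is Ziyin et al. (2023), whose loss we use. The Gaussian half of Theorem 1 is a short extension of their conclusion to the exact loss and arbitrary data. Our main contribution is the converse. Their appendix also considers a multiplicative augmentation within the quartic approximation and finds a term that resembles normalization. That calculation is a precursor of Theorem 3.

## 3 A Landscape Theory of Non-Gaussian Augmentation

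Let $\{\hat x_i\}_{i=1}^N\subset\mathbb R^d$ be a dataset with empirical covariance $A_0\succ0$. Throughout, the noise $\epsilon$ has mean zero and finite covariance $C\succ0$. Each data point has two views, an anchor $x_i=\hat x_i+\epsilon_i$ and a candidate $\chi_i=\hat x_i+\epsilon_i'$, where all noises are independent copies of $\epsilon$.

The model is $x\mapsto Wx$ with $W\in\mathbb R^{d_1\times d}$. We take $d_1\ge d$, so that the width does not limit the rank. With $M=W^\top W$ and $k_M(z)=e^{-z^\top Mz/2}$, the InfoNCE loss is

$$
L(M)=-\frac1N\sum_i\mathbb E\log w_{ii},\qquad w_{ij}=\frac{k_M(x_i-\chi_j)}{\sum_l k_M(x_i-\chi_l)}. \tag{1}
$$

This is Eq. (1) of Ziyin et al. (2023), divided by $N$. Table 1 summarizes the results, and all proofs are in Appendix A.

| Noise | Quadratic term at the origin | Collapse of local minima |
|---|---|---|
| Gaussian | $-\mathrm{Tr}[WA_0W^\top]$ | never |
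| Any other pixelwise noise | the same | a positive fraction of dimensions, on some datasets, for large $d$ |
| Bounded, discrete, Laplace, Student | the same | down to rank one, on some datasets, for every $d\ge2$ |
| Strong pixelwise noise with $\kappa>0$ | the same | on every sufficiently correlated dataset |

*Table 1: Noises that agree at the origin can have different collapse behavior.*

### 3.1 Landscape of the Exact Loss

We begin with the basic structure of Eq. (1).

**Proposition 1.** *The loss is convex and continuously differentiable in $M$, with gradient*

$$
G(M)=C-\frac1{2N}\sum_{i,j}\mathbb E\big[w_{ij}(x_i-\chi_j)(x_i-\chi_j)^\top\big],\qquad G(0)=-A_0. \tag{2}
$$

*A matrix $W$ is a local minimum if and only if $M$ minimizes $L$ over the positive semidefinite cone, that is, $G(M)\succeq0$ and $G(M)M=0$.*

The origin is therefore a strict local maximum for every noise. However, whether a direction $v$ stays collapsed depends on $v^\top G(M)v$ after the other directions have been learned. The weights $w_{ij}$ then favor pairs that are close in the learned directions. If those pairs also have unusually similar noise along $v$, learning $v$ helps the negatives more than the positive.

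We call a noise **collapse-free** if, on every dataset with $A_0\succ0$, every local minimum has rank $d$. We say that it **can force rank $r$** if, for every $K>0$, there is a dataset with $A_0\succeq KC$ on which the loss attains its minimum and every local minimum has rank exactly $r$.

### 3.2 Landscape with Weak Augmentation

Both notions are invariant under linear changes of coordinates, so in this subsection we take $C=I$. Let $\phi(\omega)=\mathbb E e^{i\omega\cdot\epsilon}$ be the characteristic function of the noise. For $v\perp\omega$, define the quadratic form

$$
J_\omega(v)=2|\partial_v\phi|^2+(1-e^{-|\omega|^2})\,\mathrm{Re}\big[\bar\phi\,(\partial_v^2\phi+|v|^2\phi)\big], \tag{3}
$$

with all functions evaluated at $\omega$. This form vanishes identically for Gaussian noise.

**Proposition 2** (ripple criterion). *Let $H$ be a subspace of dimension $r$, where $1\le r<d$. Suppose that there are finitely many nonzero $\omega_a\in H$ and weights $b_a>0$ such that $\sum_ab_aJ_{\omega_a}$ is positive definite on $H^\perp$. Then the noise can force rank $r$.*

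To see the idea, spread the data evenly over a large sheet parallel to $H$. In the limit, the directions in $H^\perp$ are marginally stable for every noise. A small density ripple of frequency $\omega$ breaks the tie, and the sign of $J_\omega$ decides which way. Finally, we place distant parts of the sheet at different heights. This makes the data variance large in every direction while leaving almost all softmax neighborhoods unchanged.

Our first main result concerns noise drawn independently for each of $p$ pixels, each of which has $q$ channels.

**Theorem 1.** *Every Gaussian noise is collapse-free. Conversely, let $\nu$ be a non-Gaussian centered law on $\mathbb R^q$ with finite nonsingular covariance. There is an integer $p_0\ge2$ such that, for every $p\ge p_0$, the noise $\nu^{\otimes p}$ in dimension $d=pq$ can force rank $d-\lfloor p/p_0\rfloor$.*

No symmetry, density or higher moment is assumed. A non-Gaussian noise that matches any finite number of Gaussian moments can still remove a positive fraction of the dimensions.

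For the usual noise distributions, the collapse can be much more severe, and neither high dimension nor independence is needed. Define

$$
\Psi(\omega)=e^{|\omega|^2}|\phi(\omega)|^2,
$$

which equals $1$ for Gaussian noise. All spheres below are centered at the origin.

**Theorem 2.** *Let $d\ge2$. The noise can force each of the ranks $1,\dots,d-1$ if either*

1. *no projection $u\cdot\epsilon$ with $u\neq0$ has a density that extends to an entire function, or*
2. *$\Psi>1$ on some sphere.*

*If only the average of $\Psi$ over some sphere exceeds $1$, the noise can force rank $d-1$. In particular, a collapse-free noise has a density that extends to an entire function on $\mathbb C^d$.*

Condition 1 covers every bounded noise and every noise with an atom, including uniform, random-sign and centered Poisson noise. Condition 2 covers Gaussian noise with a random strength $s$, either shared by all coordinates or drawn independently for each. Indeed, $\mathbb Ee^{-s^2t^2/2}>e^{-t^2/2}$ for $t\ne0$ whenever $s^2$ is nonconstant with mean one. Laplace and finite-variance Student noises have this form.

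### 3.3 Landscape with Strong Augmentation

The datasets above are built for the noise. We now fix an arbitrary dataset and increase the augmentation strength. Write $B_+$ for the positive part of a symmetric matrix $B$, and $\mathrm{diag}\,B$ for its diagonal part.

**Theorem 3.** *Fix a dataset with $A_0\succ0$. Let the noise be $\sigma\epsilon$, where $\epsilon$ has independent centered coordinates with variance $1$ and fourth moment $3+\kappa$. There is a unique pair of symmetric matrices satisfying*

$$
B=A_0-\frac\kappa6\,\mathrm{diag}\,X,\qquad X=B_+. \tag{4}
$$

*For all large $\sigma$, local minima exist, and the rank of each lies between the number of positive and the number of nonnegative eigenvalues of $B$. As $\sigma\to\infty$, they satisfy*

$$
\sigma^4\,W^\top W\to\frac{2N}{3(N-1)}X.
$$

*Let $\lambda$ be the smallest eigenvalue of the correlation matrix of the data. For all large $\sigma$, every local minimum has full rank if $\lambda>\kappa/(\kappa+6)$, and has rank less than $d$ if $\lambda<\kappa/(\kappa+6)$.*

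The threshold does not depend on $N$. For $\kappa=0$ we recover $B=A_0$, as in the Gaussian theory. For $\kappa>0$, the learned directions generate an effective weight decay $\frac\kappa6\mathrm{diag}\,X$, which acts on the unlearned directions as well.

## 4 Implications

### 4.1 Heavy Tails Act as Weight Decay

Laplace noise has $\kappa=3$, so its threshold is $1/3$. Since $\lambda\le1-|\varrho|$ for every pairwise correlation $\varrho$, sufficiently strong Laplace noise collapses any dataset in which two coordinates have correlation above $2/3$. The four points $\pm(3,3)$ and $\pm(1,-1)$ are an example, with $\lambda=1/5$.

Now suppose that $\kappa>0$ and that $A_0$ is invariant under a transitive group of coordinate permutations, such as cyclic translations of an image. By uniqueness, $X$ is also invariant, so its diagonal is constant. If $a_k$ are the eigenvalues of $A_0$, Eq. (4) becomes

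$$
X=(A_0-\theta I)_+,\qquad \theta=\frac{\kappa}{6d}\sum_k(a_k-\theta)_+.
$$

Modes above $\theta$ survive, and modes below it collapse. For example, let the spectrum consist of the first $d$ terms of a positive sequence $a_k\sim k^{-\alpha}$, with $\alpha>1$ and sum $s$. Taking $\sigma\to\infty$ and then $d\to\infty$ gives $\theta\sim\kappa s/(6d)$, and therefore

$$
\mathrm{rank}\,W\sim\big(6d/(\kappa s)\big)^{1/\alpha}.
$$

Only a vanishing fraction of the dimensions survives, whereas Gaussian noise of the same strength retains all of them.

### 4.2 Covariances Do Not Predict Collapse

When $\kappa\le0$, Theorem 3 shows that sufficiently strong augmentation gives full rank. Yet uniform noise has $\kappa<0$ and can force rank one by Theorem 2. On those datasets, *increasing* the augmentation strength eventually removes the collapse.

The lost directions can also matter downstream. In the datasets $\mathcal D_n$ of Appendix A.3, write a point as $(y,t)\in H\oplus H^\perp$. The learned representation is an injective linear image of $y+Tt$ for a bounded matrix $T$. The components $y$ and $t$ are uncorrelated, $\mathrm{Cov}(y)$ grows as $n^2$, and $\mathrm{Cov}(t)$ stays bounded. A linear probe therefore explains only an $O(n^{-2})$ fraction of the variance of $t$, although that variance is at least $K$ times the noise variance. With Gaussian noise of the same covariance, $W$ is injective and a linear probe recovers $t$ exactly.

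## 5 Conclusion

We asked which additive augmentations make the exact InfoNCE loss free of collapse. For pixelwise noise, the answer is exactly the Gaussian ones. Augmentation alone can thus cause collapse, as Jing et al. (2022) proposed, while the conclusion of Ziyin et al. (2023) holds exactly for Gaussian noise. The difference lies in the shape of the noise distribution, which the Hessian at the origin does not record.

Our results have limitations. They concern linear models without normalization. The datasets in Theorems 1 and 2 are specially constructed, and we do not bound their size. Theorem 3 is asymptotic in the augmentation strength. Finally, the number of pixels $p_0$ in Theorem 1 depends on the noise. We do not know whether a non-Gaussian noise can be collapse-free in one fixed dimension $d\ge2$. By Theorem 2, all spherical averages of $\Psi$ would have to be at most $1$.

## A Proofs

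### A.1 Proof of Proposition 1

*Proof.* We have

$$
L(M)=\mathrm{Tr}[MC]+\frac1N\sum_i\mathbb E\log\sum_jk_M(x_i-\chi_j).
$$

Each integrand is a log-sum-exp of linear functions of $M$, and so is convex. Its gradient is bounded by the integrable variable $\sum_j|x_i-\chi_j|^2$. Dominated convergence gives the formula for $G$ and its continuity. At $M=0$ we have $w_{ij}=1/N$, so

$$
G(0)=-\frac1{2N^2}\sum_{i,j}(\hat x_i-\hat x_j)(\hat x_i-\hat x_j)^\top=-A_0.
$$

Since $d_1\ge d$, we can write $W=OM^{1/2}$ with $O^\top O=I$. The map $M'\mapsto OM'^{1/2}$ is continuous on the cone. A local minimum in $W$ thus gives a local minimum in $M$, which is global by convexity. The converse is immediate. The two stated conditions are the first-order optimality conditions on the cone. $\square$

### A.2 A Bound on the Softmax Weights

The following lemma allows us to work with second moments only.

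**Lemma 1.** *There is a constant $c_d$ such that, for every dataset, every $M\succeq0$ and every measurable $h\ge0$,*

$$
\frac1N\sum_{i,j}\mathbb E[w_{ij}h(\epsilon_j')]\le c_d\,\mathbb Eh(\epsilon).
$$

*Proof.* The terms with $i=j$ contribute at most $\mathbb Eh(\epsilon)$. For $i\ne j$, drop the term $l=i$ from the denominator of $w_{ij}$. The resulting upper bound does not involve $\chi_i$, so we may replace $x_i$ by $\chi_i$ inside the expectation. Fix $j$ and put $z_i=M^{1/2}(\chi_i-\chi_j)$. It suffices to bound $\sum_{i\ne j}p_i$ deterministically, where

$$
p_i=\frac{e^{-|z_i|^2/2}}{\sum_{l\ne i}e^{-|z_i-z_l|^2/2}}\le1.
$$

Partition $\mathbb R^d$ into cubes of diameter $1$. A cube $Q$ containing $m\ge2$ of the points $z_i$ with $i\neq j$ contributes at most $\frac m{m-1}e^{1/2}\sup_{z\in Q}e^{-|z|^2/2}$. These bounds are summable over the cubes.

The remaining points occupy distinct cubes, so boundedly many of them have $|z_i|<1$. Divide the others among finitely many cones, in each of which any two vectors make an angle of at most $30^\circ$. In each cone, let $z_*$ be the one of least norm. It contributes at most $1$. Every other such point in the cone satisfies

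$$
|z_i|^2-|z_i-z_*|^2\ge(\sqrt3-1)|z_i||z_*|\ge\tfrac23|z_i|.
$$

Hence $p_i\le e^{-|z_i|/3}$, which is again summable over the cubes. $\square$

### A.3 Proof of Proposition 2

*Proof.* We first analyze an infinite rippled sheet, and then approximate it by finite datasets.

**Step 1: the sheet.** Write vectors as $(y,t)\in H\oplus H^\perp$, and identify $H$ with $\mathbb R^r$ through an orthonormal basis. A matrix $M\succeq0$ whose $H$-block $P$ is positive definite has a unique representation

$$
(y,t)^\top M(y,t)=(y+Tt)^\top P(y+Tt)+t^\top St,\qquad S\succeq0.
$$

Its rank is $r+\mathrm{rank}\,S$. Let $M_0$ correspond to $(P,T,S)=(I/2,0,0)$.

The form $J_\omega$ is continuous and even in $\omega$. We may therefore assume that the $\omega_a$ are rational and distinct up to sign. Set

$$
f(y)=\sum_ac_a\cos(\omega_a\cdot y),\qquad c_a=\big(b_ae^{|\omega_a|^2}\big)^{1/2}.
$$

All the cosines have a common period $\ell$ in each coordinate. For $0\le\eta\le(2\sum_ac_a)^{-1}$, let $\xi$ have density $\ell^{-r}(1+\eta f)$ on $Q=[0,\ell]^r$.

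Let $(Y,V)$ and $(Y',V')$ be copies of the noise, independent of each other and of $\xi$. Put $\Delta=V-V'$, and let $\mathbb E'$ average over $(Y',V')$ only. For a function $F$ on $H^\perp$, define

$$
Z[F]=\ell^{-r}\,\mathbb E'\!\int_Hk_M(\xi+Y-y-Y',\Delta)\,F(\Delta)\,(1+\eta f(y))\,dy.
$$

Evaluating the Gaussian integral gives

$$
Z[F]=\frac{(2\pi)^{r/2}}{\ell^r\sqrt{\det P}}\;\mathbb E'\big[e^{-\Delta^\top S\Delta/2}F(\Delta)(1+\eta R)\big], \tag{5}
$$

where

$$
R=\sum_ac_a\gamma_a\cos\big(\omega_a\cdot(\xi+Y-Y'+T\Delta)\big),\qquad\gamma_a=e^{-\omega_a^\top P^{-1}\omega_a/2}.
$$

Define the loss of the sheet and its transverse gradient by

$$
\mathcal L_\eta(M)=\mathrm{Tr}\,M+\mathbb E\log Z[1],\qquad \mathcal G_\eta(M)=I-\frac12\,\mathbb E\frac{Z[tt^\top]}{Z[1]}.
$$

**Step 2: the flat sheet has the unique minimizer $M_0$.** Since $|R|\le\sum_ac_a$, Eq. (5) gives $\mathcal L_\eta=\mathcal L_0+O(\eta)$ uniformly in $M$. Up to a constant, $\mathcal L_0$ is the continuous function

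$$
\big[\mathrm{Tr}\,P-\tfrac12\log\det P\big]+\mathrm{Tr}[T^\top PT]+\big[\mathrm{Tr}\,S+\mathbb E\log\mathbb E'e^{-\Delta^\top S\Delta/2}\big].
$$

The first two terms are minimized only at $P=I/2$ and $T=0$. The last is nonnegative by Jensen's inequality, because $\mathbb E\Delta\Delta^\top=2I$.

Equality in Jensen's inequality requires $\Delta^\top S\Delta$ to be almost surely constant given $V$. Almost every $V$ lies in the support of $V'$, so this constant is zero, which forces $S=0$. Thus $M_0$ is the unique minimizer.

**Step 3: the ripple stabilizes $S=0$.** Take $S=0$ and put

$$
\Gamma=\mathbb E'\big[R\,(\Delta\Delta^\top-\mathbb E'\Delta\Delta^\top)\big].
$$

By Eq. (5),

$$
\frac{Z[tt^\top]}{Z[1]}=\mathbb E'\Delta\Delta^\top+\frac{\eta\,\Gamma}{1+\eta\,\mathbb E'R}.
$$

Let $\langle\cdot\rangle$ denote the *uniform* average over $\xi\in Q$. We have $\langle\Gamma\rangle=0$ and $\|\Gamma\|=O(1+|V|^2)$. Therefore, uniformly in $P$ and $T$,

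$$
\mathcal G_\eta=-\frac\eta2\,\mathbb E\Big\langle\frac{1+\eta f}{1+\eta\,\mathbb E'R}\,\Gamma\Big\rangle=\eta^2\Lambda(P,T)+O(\eta^3),
$$

where $\Lambda=-\frac12\mathbb E\langle(f-\mathbb E'R)\,\Gamma\rangle$ is continuous in $(P,T)$.

We evaluate $\Lambda$ at $(I/2,0)$, where $\gamma_a=e^{-|\omega_a|^2}$. Distinct frequencies are orthogonal on $Q$, so we treat one at a time and drop the index $a$. For $v\in H^\perp$, set

$$
\phi_1=\mathbb E[(v\cdot V)e^{i\omega\cdot Y}]=-i\,\partial_v\phi,
$$

$$
\phi_2=\mathbb E[((v\cdot V)^2-|v|^2)e^{i\omega\cdot Y}]=-\partial_v^2\phi-|v|^2\phi.
$$

Since $(v\cdot\Delta)^2-\mathbb E'(v\cdot\Delta)^2=(v\cdot V')^2-|v|^2-2(v\cdot V)(v\cdot V')$, we obtain

$$
\mathbb E'R=c\gamma\,\mathrm{Re}\big[e^{i\omega\cdot(\xi+Y)}\bar\phi\big],\qquad v^\top\Gamma v=c\gamma\,\mathrm{Re}\big[e^{i\omega\cdot(\xi+Y)}(\bar\phi_2-2(v\cdot V)\bar\phi_1)\big].
$$

Averaging and using $\mathbb EV=0$ gives

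$$
\mathbb E\langle f\,v^\top\Gamma v\rangle=\tfrac12c^2\gamma\big(\mathrm{Re}[\phi\bar\phi_2]-2|\phi_1|^2\big),\qquad \mathbb E\langle(\mathbb E'R)\,v^\top\Gamma v\rangle=\tfrac12c^2\gamma^2\,\mathrm{Re}[\phi\bar\phi_2].
$$

Consequently,

$$
v^\top\Lambda(I/2,0)\,v=\frac14\sum_ab_aJ_{\omega_a}(v),
$$

which is positive definite by assumption.

Let $U$ be the set where $\|P-I/2\|$, $\|T\|$ and $\|S\|$ are all at most $\rho$. Choose $\rho<1/2$ small enough that $\Lambda\succ0$ there. The set $U$ is a compact neighborhood of $M_0$ in the cone, and we write $\partial U$ for its boundary relative to the cone. By Steps 2 and 3, we can fix $\eta>0$ such that

$$
\inf_{\partial U}\mathcal L_\eta>\mathcal L_\eta(M_0),\qquad \inf_{U\cap\{S=0\}}\lambda_{\min}(\mathcal G_\eta)>0. \tag{6}
$$

**Step 4: finite datasets.** Choose $\xi_1,\xi_2,\ldots\in Q$ whose empirical measures converge weakly to the law of $\xi$. Choose an even step function $\tau:[-1,1]\to H^\perp$, with finitely many steps, whose covariance under the uniform measure is $2KI$. Define

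$$
\mathcal D_n=\big\{(\ell g+\xi_m,\ \tau(g_1/n)):\ g\in\{-n,\dots,n\}^r,\ 1\le m\le n\big\}.
$$

We call the $n$ points with a given $g$ a cell. Because $\tau$ is even, the covariance of $\mathcal D_n$ is block diagonal. Its $H$-block is at least $\ell^2n^2I/3$, and its other block tends to $2KI$. Thus $A_0\succeq KI$ for large $n$.

Let $L_n$ be the loss on $\mathcal D_n$, and let $G_n^\perp$ be the $H^\perp$-block of its gradient. We claim that

$$
L_n-\log n\to\mathcal L_\eta\quad\text{and}\quad G_n^\perp\to\mathcal G_\eta\quad\text{uniformly on }U. \tag{7}
$$

By compactness, it suffices to prove convergence along every sequence $M_n\to M$ in $U$. Pick the anchor index $i=(g,m)$ uniformly at random, and set

$$
Z_n[F]=\frac1n\sum_jk_{M_n}(x_i-\chi_j)\,F\big((x_i-\chi_j)^\perp\big),
$$

where $\perp$ denotes the $H^\perp$-component. Then

$$
L_n(M_n)-\log n=\mathrm{Tr}\,M_n+\mathbb E\log Z_n[1],\qquad G_n^\perp(M_n)=I-\frac12\,\mathbb E\frac{Z_n[tt^\top]}{Z_n[1]}.
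$$

*Convergence in probability.* Couple the anchors so that their noise is $(Y,V)$ for all $n$ and, almost surely, $\xi_m\to\xi$ and $g/n$ converges to a uniform point of $[-1,1]^r$. Condition on the anchors. Almost surely, for large $n$, every cell $g'$ with $|g'-g|\le\sqrt n$ is present and has the same height as $g$.

Let $F$ be bounded and continuous. On $U$ we have $k_M(y,t)\le e^{-c|y+Tt|^2}$ for some $c>0$. Since $\tau$ takes finitely many values, the sum of the kernel over cells, for a fixed candidate offset $\xi_{m'}$ and a fixed value of the candidate noise, is bounded by a deterministic constant.

For a fixed value of the candidate noise, the cells with $|g'-g|>\sqrt n$ contribute $o(1)$. The other cells give a sum that converges, uniformly in the offset, to the corresponding sum over the whole lattice at constant height. This lattice sum is continuous in the offset. Weak convergence of the offsets, followed by dominated convergence in the candidate noise, shows that the conditional mean of $Z_n[F]$ tends to $Z[F]$.

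The candidates are independent and $k_M^2\le k_M$, so the conditional variance of $Z_n[F]$ is $O(1/n)$. Hence $Z_n[F]\to Z[F]$ in probability. Note that $Z[1]>0$.

*Convergence of the loss.* The bound on the lattice sum gives $\mathbb EZ_n[1]=O(1)$. Keeping only the anchor's own cell and applying Jensen's inequality gives

$$
\log Z_n[1]\ge-c'\Big(1+|\epsilon_i|^2+\frac1n\sum_{j\in\text{cell}}|\epsilon_j'|^2\Big)
$$

for a constant $c'$. These two bounds make $\log Z_n[1]$ uniformly integrable, which proves the first part of Eq. (7).

*Convergence of the gradient.* Given the anchor and the candidates, draw $j$ with probability $w_{ij}$. Let $\pi_n$ be the unconditional law of $(x_i-\chi_j)^\perp$. For bounded continuous $F$, bounded convergence gives

$$
\int F\,d\pi_n=\mathbb E\frac{Z_n[F]}{Z_n[1]}\longrightarrow\mathbb E\frac{Z[F]}{Z[1]}.
$$

Moreover, $|(x_i-\chi_j)^\perp|\le2\|\tau\|_\infty+|\epsilon_i|+|\epsilon_j'|$. By Lemma 1, the law of the selected noise $\epsilon_j'$ is at most $c_d$ times the law of $\epsilon$. Thus $|t|^2$ is uniformly integrable under $\pi_n$, and the second moments converge. This completes the proof of Eq. (7).

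**Step 5: the rank.** For large $n$, Eq. (6) holds with $L_n$ and $G_n^\perp$ in place of $\mathcal L_\eta$ and $\mathcal G_\eta$. The segment from $M_0$ to any $M\succeq0$ outside $U$ crosses $\partial U$, so convexity gives $L_n(M)>L_n(M_0)$. The minimum is therefore attained, and every minimizer lies in $U$.

Suppose that a minimizer $M=(P,T,S)$ has $S\ne0$, and let $M'=(P,T,0)$. The difference $M-M'$ equals $S$ on the $H^\perp$-block and vanishes elsewhere. By convexity,

$$
L_n(M)\ge L_n(M')+\mathrm{Tr}[G_n^\perp(M')S]>L_n(M'),
$$

a contradiction. Every minimizer thus has rank $r$, and Proposition 1 gives the same conclusion for every local minimum $W$. $\square$

### A.4 Proof of Theorem 1

*Proof.* First let the noise be standard Gaussian. We have

$$
L(M)\ge\frac1{2N}\sum_i\mathbb E\max_j\big[|M^{1/2}(x_i-\chi_i)|^2-|M^{1/2}(x_i-\chi_j)|^2\big].
$$

The right side is continuous and homogeneous of degree one in $M$. It is positive for $M\neq0$ because the noise has full support. The minimum is therefore attained.

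Suppose that $Mv=0$ for a unit vector $v$. The weights depend only on the noise components orthogonal to $v$, which are independent of the components along $v$. Eq. (2) then gives

$$
v^\top G(M)v=-\frac1{2N}\sum_{i,j}\mathbb E[w_{ij}]\,\big(v\cdot(\hat x_i-\hat x_j)\big)^2<0,
$$

because $w_{ij}>0$ and $A_0\succ0$. By Proposition 1, $M$ is not a minimizer.

For the converse, whiten $\nu$ and let $\hat\nu$ be its characteristic function. On a small ball around the origin, define $h(t)=\log\hat\nu(t)+|t|^2/2$. This function is $C^2$, and it vanishes at $0$ together with its first two derivatives. It is not identically zero. Otherwise $\nu$ would have all the Gaussian moments, and these determine the law.

Choose $t$ in the ball and $e\in\mathbb R^q$ with $\partial_eh(t)\ne0$. Since $\partial_eh(st)=o(s)$ as $s\to0$, we can fix $s\in(0,1)$ such that

$$
\alpha:=\partial_eh(t)-s^{-1}\partial_eh(st)\ne0.
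$$

Put $\beta=\partial_e^2h(t)+s^{-2}\partial_e^2h(st)$. On $2n$ pixels, take

$$
\omega=(t,\dots,t,\ st,\dots,st),\qquad v=(e,\dots,e,\ -e/s,\dots,-e/s),
$$

with $n$ entries of each kind. Then $v\perp\omega$ and $\phi(\omega)\ne0$. The product form of $\phi$ gives

$$
\partial_v\phi=n\alpha\,\phi,\qquad\partial_v^2\phi+|v|^2\phi=(n^2\alpha^2+n\beta)\,\phi.
$$

It follows that

$$
J_\omega(v)\ge|\phi(\omega)|^2\big(n^2|\alpha|^2-n|\beta|\big).
$$

Fix an integer $n>|\beta|/|\alpha|^2$, so that $J_\omega(v)>0$, and set $p_0=2n$.

Given $p\ge p_0$, choose $\lfloor p/p_0\rfloor$ disjoint groups of $p_0$ pixels. Let $\omega_a$ and $v_a$ be the copies of $\omega$ and $v$ supported on group $a$. Take $H^\perp=\mathrm{span}\{v_a\}$, so that every $\omega_a$ lies in $H$. The groups are independent and centered, and so

$$
J_{\omega_a}\Big(\sum_bu_bv_b\Big)=u_a^2\,J_\omega(v).
$$

Thus $\sum_aJ_{\omega_a}$ is positive definite on $H^\perp$, and Proposition 2 applies. $\square$

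### A.5 Proof of Theorem 2

*Proof.* We use two observations. First, for $v\perp\omega$ and $\gamma=e^{-|\omega|^2}$, differentiating $\Psi$ twice gives

$$
J_\omega(v)=\tfrac12\gamma(1-\gamma)\,\partial_v^2\Psi(\omega)+(1+\gamma)|\partial_v\phi(\omega)|^2. \tag{8}
$$

Second, suppose that $F$ is $C^2$, with $F(0)=1$, $\nabla^2F(0)=0$, and $F>1$ on the unit sphere. Then $\nabla^2F(z)\succ0$ at some $z\ne0$. Indeed, for small $\delta>0$, the minimum of $F(z)-\delta|z|^2$ over the unit ball is attained in the interior. At that point $\nabla^2F\succeq2\delta I$, so the point is not the origin.

Because $C=I$, we have $\Psi(0)=1$ and $\nabla^2\Psi(0)=0$. We claim that, under either condition of the theorem, some finite convex combination

$$
F(z)=\sum_a\mu_a\Psi(s_az),\qquad \mu_a>0,\quad s_a>0,
$$

exceeds $1$ on the unit sphere. Under condition 2, one term suffices.

Under condition 1, every unit vector $u$ satisfies

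$$
\int_0^\infty\Psi(su)e^{-s^2/2}\,ds=\int_0^\infty|\phi(su)|^2e^{s^2/2}\,ds=\infty.
$$

Otherwise, the Cauchy–Schwarz inequality would make $|\phi(su)|e^{c|s|}$ integrable for every $c$, and Fourier inversion would give $u\cdot\epsilon$ an entire density. The truncated integrals are continuous in $u$ and increase with the cutoff. By compactness of the sphere, one finite cutoff makes them all larger than $2$. Since $\int_0^\infty e^{-s^2/2}ds<2$, a sufficiently fine Riemann sum, normalized to total weight one, gives the required $F$.

Now take $z\ne0$ with $\nabla^2F(z)\succ0$, and put $\omega_a=s_az$. By Eq. (8), a positive combination of the $J_{\omega_a}(v)$ is at least $\partial_v^2F(z)$ for every $v\perp z$. Proposition 2 applies to every proper subspace $H$ containing $z$, which gives all the ranks $1,\dots,d-1$.

Suppose instead that the average of $\Psi$ over the sphere of radius $s$ exceeds $1$. Apply the second observation to $F(z)=\int\Psi(sOz)\,dO$, where $dO$ is the Haar probability measure on the orthogonal group. For a nonzero $v\perp z$, some $O$ must satisfy $\partial_{Ov}^2\Psi(sOz)>0$. Eq. (8) and Proposition 2, with $H=(Ov)^\perp$, give rank $d-1$.

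Finally, for a collapse-free noise all spherical averages of $\Psi$ are at most $1$. Hence $\int|\phi|^2e^{|\omega|^2/2}d\omega<\infty$, and the same Fourier argument gives an entire density. $\square$

### A.6 Proof of Theorem 3

*Proof.* Put $\delta=1/\sigma$. Rescaling replaces the data by $\delta\hat x_i$, the noise by $\epsilon$, and $W^\top W$ by $M=\sigma^2W^\top W$. The resulting loss $L_\delta$ has gradient $-\delta^2A_0$ at the origin. Its Hessian in a symmetric direction $D$ is

$$
\frac1{4N}\sum_i\mathbb E\,\mathrm{Var}_{j\sim w_{i\cdot}}\big[(x_i-\chi_j)^\top D(x_i-\chi_j)\big].
$$

The variance here is over candidates for a fixed anchor. The quartic approximation of Ziyin et al. (2023) uses the total variance instead. This changes only a constant for Gaussian noise, but it would change our threshold.

The noise has finite fourth moments, so the Hessian is jointly continuous in $(\delta,M)$. At $(0,0)$, the weights are uniform and the candidates are independent copies of $\epsilon$. The Hessian there equals

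$$
\frac{N-1}{4N}\,\mathbb E_\epsilon\mathrm{Var}_{\epsilon'}\big[\epsilon'^\top D\epsilon'-2\epsilon^\top D\epsilon'\big]=\frac{N-1}{4N}\Big(6\|D\|_F^2+\kappa\sum_kD_{kk}^2\Big).
$$

Indeed, the quadratic term has variance $2\|D\|_F^2+\kappa\sum_kD_{kk}^2$, the linear term contributes $4\|D\|_F^2$, and their covariance averages to zero because $\mathbb E\epsilon=0$.

Let $c=2N/(3(N-1))$ and define

$$
q_\delta(D)=\frac{L_\delta(c\delta^2D)-L_\delta(0)}{c\delta^4}.
$$

Integrating the Hessian shows that $q_\delta$ and its gradient converge locally uniformly to

$$
q(D)=-\mathrm{Tr}[A_0D]+\frac12\|D\|_F^2+\frac\kappa{12}\sum_kD_{kk}^2
$$

and its gradient. Since $\kappa\ge-2$, the function $q$ is strongly convex. It therefore has a unique minimizer $X$ on the cone.

With $B=A_0-\frac\kappa6\mathrm{diag}\,X$, the optimality conditions are $X\succeq0$, $X-B\succeq0$ and $(X-B)X=0$. These are equivalent to $X=B_+$, which proves existence and uniqueness in Eq. (4). They also give $\nabla q(X)=(-B)_+$.

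By convexity and local uniform convergence, $q_\delta$ has minimizers on the cone for small $\delta$, and all of them converge to $X$. This is the stated limit of $\sigma^4W^\top W$. Any such minimizer $X_\delta$ satisfies $\nabla q_\delta(X_\delta)X_\delta=0$, and $\nabla q_\delta(X_\delta)\to(-B)_+$. By lower semicontinuity of the rank, for small $\delta$,

$$
\mathrm{rank}\,B_+\le\mathrm{rank}\,X_\delta\le d-\mathrm{rank}\,(-B)_+.
$$

Finally, the minimizer of $q$ over all symmetric matrices is

$$
X^\circ=A_0-\frac\kappa{\kappa+6}\,\mathrm{diag}\,A_0.
$$

If $\lambda>\kappa/(\kappa+6)$, then $X^\circ\succ0$. In that case $X=X^\circ$, and the lower bound on the rank is $d$. If $\lambda<\kappa/(\kappa+6)$, then $X^\circ$ lies outside the cone. In that case $(-B)_+=\nabla q(X)\ne0$, and the upper bound is at most $d-1$. $\square$
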